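# When Mean Fields Give the Best Rank-$r$ Reduction of Non-negative Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Legendre rank reduction replaces blocks of columns of a matrix by their mean-field approximations. We compare it with the global optimum of the Kullback–Leibler (KL) divergence over all non-negative matrices of rank at most $r$. For every positive matrix, we give a sharp bound on how much rank $r$ can improve on the mean field, and we determine all cases of equality. We then prescribe the column marginal, which is arbitrary apart from a smallness condition on the columns outside the $r$ heaviest. The largest improvement occurs for a rank-one-plus-diagonal matrix, and *every best rank-$r$ approximation of this matrix is a Legendre rank reduction*. On this family, KL non-negative matrix factorization is therefore exactly a number partitioning problem. The proof rounds an arbitrary subspace to a partition, using leverage scores adapted to the KL divergence. We also prove a conjecture of Zhu, Jiang and Gao, which shows that the conclusion fails when the diagonal perturbation is negative.

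## 1 Introduction

*Rank reduction* in the KL divergence underlies non-negative matrix factorization (KL-NMF) and maximum likelihood estimation in latent class models. At rank one, the optimum is the product of the marginals. Ghalamkari and Sugiyama (2020) interpret it as a *mean-field approximation* and apply it to $r$ blocks of columns to reach rank $r$. Their guarantee is relative to the selected blocks. This leaves two questions. How much can an unrestricted rank-$r$ matrix gain over the mean field? When do $r$ mean fields achieve all of this gain?

The KL divergence has no counterpart of the Eckart–Young theorem, and global optimality is difficult to prove even for small inputs. Sturmfels' *100 Swiss Francs problem* concerns rank two and one $4\times4$ matrix with constant diagonal and constant off-diagonal entries (see Fienberg et al., 2009). Zhu et al. (2011) solved it and conjectured the rank-two optima for all such $n\times n$ matrices. Hauenstein et al. (2014) settled the $4\times4$ case with a larger diagonal by certified computation.

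The closest results we know for general rank are due to Lavi. Lavi (2026a) maximizes the diagonal product of a stochastic matrix of bounded rank, which amounts to approximating the identity matrix. Lavi (2026b) bounds the mutual information of a low-rank table through partitions of its marginals. Our inputs are positive, may have full rank, and have unequal marginals. The best partition then has no formula, so it must be extracted from the competing matrix.

Our contributions are the following.

- We prove a sharp bound on the gain of rank $r$ over the mean field for all positive matrices (Theorem 1).
- For prescribed marginals satisfying condition (F) below, we find the largest gain exactly, at every rank. On the extremal matrix, every global optimum is a Legendre rank reduction (Theorem 2).
- We prove Conjecture 13 of Zhu et al. (2011), where the optimum has a different form (Theorem 3).

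## 2 The Rank Reduction Algorithm

This section describes the reduction and its guarantees, and Section 3 proves them. Throughout, $\mathbf P$ is a positive matrix with total sum $1$, row sums $q_i$, and column sums $p_1\ge\dots\ge p_n$. We assume $1\le r\le n$ and write $p(B)=\sum_{x\in B}p_x$. Logarithms are natural.

### 2.1 Legendre Rank-1 Reduction

The mean field of $\mathbf P$ is $\mathrm L_1(\mathbf P)=qp^{\mathsf T}$. Define the *gain of rank $r$* by
$$\Gamma_r(\mathbf P)=D_{KL}(\mathbf P;qp^{\mathsf T})-\min_{\operatorname{rank}\mathbf Q\le r}D_{KL}(\mathbf P;\mathbf Q),$$
where $\mathbf Q$ is non-negative with total sum $1$. We use the ordinary rank, so our upper bounds also apply to NMF.

We say that $\mathbf P$ has *floor* $\mu\in(0,1)$ if $\mathbf P\ge\mu\,qp^{\mathsf T}$ entrywise. Every positive matrix has a floor. Theorem 1 shows that $\Gamma_r(\mathbf P)$ is then at most
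$$C_r(\mu)=\Bigl(1-\mu+\frac\mu r\Bigr)\log\bigl(\mu+(1-\mu)r\bigr)+\Bigl(1-\frac1r\Bigr)\mu\log\mu .$$
For example, $C_2(1/2)\approx0.131$, whereas the bound without a floor is $\log 2\approx0.693$.

### 2.2 Legendre Rank-$r$ Reduction

Let $\pi$ be a partition of the columns into $r$ non-empty blocks. The matrix $\mathrm L_\pi(\mathbf P)$ replaces each block by its own mean field:
$$\mathrm L_\pi(\mathbf P)_{iy}=\frac{p_y}{p(B)}\sum_{x\in B}\mathbf P_{ix}\qquad(y\in B\in\pi).$$
This is the reduction of Ghalamkari and Sugiyama after a permutation of the columns. Its non-negative rank is at most $r$.

The extremal input will be
$$\mathbf A_{p,\mu}=\mu\,pp^{\mathsf T}+(1-\mu)\operatorname{diag}(p).$$
This matrix is also the community table of the degree-corrected planted partition model (Karrer and Newman, 2011). Put $c=(1-\mu)/\mu$. The entries of $\mathrm L_\pi(\mathbf A_{p,\mu})$ are $\mu p_xp_y(1+c/p(B))$ when $x,y$ share a block $B$, and $\mu p_xp_y$ otherwise. Its gain over the mean field is
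$$I_\mu(\pi)=\log\mu+\mu\sum_{B\in\pi}p(B)\bigl(p(B)+c\bigr)\log\Bigl(1+\frac c{p(B)}\Bigr).$$

Suppose that $r<n$ and
$$p_{r+1}\le\frac{p_{r+1}+\dots+p_n}{121\,r}.\tag{F}$$
This condition places no restriction on the $r$ heaviest columns or on $\mu$. Theorem 2 shows that the following steps produce exactly the best rank-$r$ approximations of $\mathbf A_{p,\mu}$.

**STEP1** Choose a partition $\pi$ that maximizes $I_\mu(\pi)$.

**STEP2** Output $\mathrm L_\pi(\mathbf A_{p,\mu})$.

STEP1 is a multiway number partitioning problem, and we make no claim that it can be solved in polynomial time.

## 3 Theoretical Analysis

We first reduce the problem to one about a subspace. We then bound the contribution of each column by a concave function of its leverage score, minus a penalty that measures how far the subspace is from a partition. Finally, we show that the penalties pay for rounding the subspace to a partition.

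### 3.1 From Matrices to Subspaces

Let $\varphi(t)=t-\log(1+t)$ for $t>-1$. For a subspace $V\subseteq\mathbb R^n$ and a column $x$, define
$$f_x(V)=\sup_{v\in V,\ v>-1}\Bigl[\log(1+v_x)-\frac1c\sum_yp_y\varphi(v_y)\Bigr].\tag{1}$$
We also put
$$h(t)=\log(1+t)-\frac{\varphi(t)}t,\qquad F(\pi)=\sum_{B\in\pi}p(B)\,h\Bigl(\frac c{p(B)}\Bigr),$$
so that $I_\mu(\pi)=\log\mu+(1-\mu)(1+F(\pi))$.

Let $V_\pi$ be the space of vectors that are constant on the blocks of $\pi$. For $V=V_\pi$ and $x\in B$, the unique maximizer in (1) is $(c/p(B))\mathbf 1_B$, and its value is $h(c/p(B))$.

**Proposition 1.** *If $\mathbf P$ has floor $\mu$, there is an $r$-dimensional subspace $V\ni\mathbf 1$ such that*
$$\Gamma_r(\mathbf P)\le\log\mu+(1-\mu)\Bigl(1+\sum_xp_xf_x(V)\Bigr).$$

*Proof.* A minimizer $\mathbf Q$ exists by compactness, and it is positive. If its row marginal is $q'$, rescaling its rows to have sums $q$ preserves the rank and lowers the divergence by $D_{KL}(q;q')$. The same applies to columns. Hence $\mathbf Q$ has marginals $q,p$, as is well known (Ho and Van Dooren, 2008).

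Write $\mathbf Q_{iy}=\mu q_ip_y(1+v^i_y)$. The vectors $\mathbf 1+v^i$ span a space of dimension at most $r$. It contains $\mathbf 1$ because $\mu\sum_iq_i(\mathbf 1+v^i)=\mathbf 1$. Extend it to an $r$-dimensional space $V$. Then $v^i\in V$ and $\sum_yp_yv^i_y=c$.

Next write $\mathbf P=\mu qp^{\mathsf T}+(1-\mu)\mathbf E$, where $\mathbf E\ge0$ has marginals $q,p$. Since $\sum_yp_y\log(1+v^i_y)=c-\sum_yp_y\varphi(v^i_y)$, we get
$$\Gamma_r(\mathbf P)=\log\mu+(1-\mu)\Bigl(1+\sum_{i,x}\mathbf E_{ix}\Bigl[\log(1+v^i_x)-\frac1c\sum_yp_y\varphi(v^i_y)\Bigr]\Bigr).\tag{2}$$
Each square bracket is at most $f_x(V)$. $\square$

### 3.2 Leverage Scores for the KL Divergence

We choose an inner product on $V$ whose weights depend on its own leverage scores. This idea is the change of density of Lewis (1978). Weights of this kind for non-homogeneous losses also appear in sparsification (Jambulapati et al., 2024). Here we need a weight function that loses nothing on partitions.

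For $t>0$, let $\operatorname{El}f=tf'/f$, and define
$$\psi(t)=\frac{\varphi(t)}{t^2}=\int_0^1\frac{s\,ds}{1+st},\qquad \tau(t)=\frac t{1+t},\qquad \kappa(t)=\frac{\varphi(t)}t,$$
$$\alpha(t)=(1+t)\psi(t),\qquad \beta(t)=-\operatorname{El}\psi(t).$$
Differentiation gives $h'=\psi$ and $\operatorname{El}\varphi=1/\alpha=2-\beta$. The integral shows that $\alpha$ increases strictly from $1/2$ to $1$, and that
$$\frac1{3(1+t)^2}\le-\psi'(t)\le\frac1{(1+t)^2}.\tag{3}$$
Thus $h$ is strictly concave, $0<\beta<1$, and $\beta\kappa=-t^2\psi'\ge\tau^2/3$. The function $\kappa=\alpha\tau$ increases from $0$ to $1$, with $d\kappa/d\tau\ge1/2$. The integral formula holds for all $t>-1$, so $\varphi(t)\ge\varphi(|t|)$.

Now put
$$\omega(t)=\exp\int_0^t\frac{2\alpha(s)-1}s\,ds,\qquad\Lambda(t)=\sqrt{t\,\omega(t)},\qquad\rho(t)=\frac t{\Lambda(t)}.$$
The function $\omega$ is positive and continuous on $[0,\infty)$. We have $\operatorname{El}\Lambda=\alpha$ and $\operatorname{El}\rho=1-\alpha=\alpha(1-\beta)$. Hence $\rho$ increases strictly from $0$, and
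$$\frac{d\log\kappa}{d\log\rho}=2-\beta,\qquad\frac{d\kappa}{d\log\rho}=\tau.\tag{4}$$

**Proposition 2.** *For $a,t>0$ and $w\in[0,1]$,*
$$\frac1t\,\varphi\bigl(\sqrt w\,\rho(a)\Lambda(t)\bigr)\ge w\,\kappa(a)+\frac{\tau(a)^2}6\,w(1-w).$$

*Proof.* First let $w=1$, and put $Y=\rho(a)\Lambda(t)=t\rho(a)/\rho(t)$. The derivative of $\log(\varphi(Y)/t)$ with respect to $\log t$ is $\alpha(t)/\alpha(Y)-1$, which has the sign of $t-a$. So the minimum is at $t=a$, where $\varphi(Y)/t=\kappa(a)$.

The case $w=0$ is trivial. For $0<w<1$, define $a_w$ by $\rho(a_w)=\sqrt w\,\rho(a)$. By the first case, the left side is at least $\kappa(a_w)$.

Applying Cauchy–Schwarz to the integrals for $\psi,\psi',\psi''$ gives $\psi\psi''\ge2\psi'^2$, so $1/\psi$ is concave. Since $\beta=t\psi\cdot(1/\psi)'$, it follows that
$$\operatorname{El}\beta\le1-\beta\le\operatorname{El}(\rho^2).$$
Thus $\beta/\rho^2$ is non-increasing, and $\beta(a_w)\ge w\beta(a)$. By (4),
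$$\log\frac{\kappa(a_w)}{w\,\kappa(a)}=\int_w^1\frac{\beta(a_s)}{2s}\,ds\ge\frac{\beta(a)(1-w)}2 .$$
The claim follows from $e^s\ge1+s$ and $\beta\kappa\ge\tau^2/3$. $\square$

Fix an $r$-dimensional subspace $V\ni\mathbf 1$. For $\mathbf t\in\prod_y[0,c/p_y]$, consider the Euclidean norm $\|v\|^2=\sum_yp_yv_y^2/\omega(t_y)$ on $V$ and the *leverage scores*
$$\ell_y=\max_{v\in V,\ \|v\|=1}\frac{p_yv_y^2}{\omega(t_y)}.$$
They are the diagonal entries of an orthogonal projector of rank $r$, so $\ell_y\le1$ and $\sum_y\ell_y=r$. They are positive because $\mathbf 1\in V$, and they depend continuously on $\mathbf t$. By Brouwer's theorem, we can fix $\mathbf t$ such that
$$t_y=c\,\ell_y/p_y\qquad\text{for all }y.\tag{5}$$
Let $e_y\in V$ be the normalized Riesz representative of $v\mapsto v_y$. Then
$$v_y=c^{-1/2}\Lambda(t_y)\langle v,e_y\rangle,\qquad\sum_y\ell_y\langle v,e_y\rangle^2=\|v\|^2\qquad(v\in V).\tag{6}$$

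**Definition 1 (Defect).** For a unit vector $u\in V$, put $w_y=\langle u,e_y\rangle^2$ and $\xi(u)=\sum_y\ell_yw_y(1-w_y)$. For a column $x$, let
$$\zeta_x=\min_{\|u\|=1}\bigl[\xi(u)+1-\langle u,e_x\rangle^2\bigr].$$
The *defect* of $x$ is $z_x=\min\{1,8\zeta_x\}$.

Taking $u=e_x$ gives
$$z_x\le8(1-\ell_x).\tag{7}$$

*If all defects vanish, then $V=V_\pi$ for a partition $\pi$.* Indeed, $\xi(e_x)=0$ for every $x$, so any two of the vectors $e_y$ are parallel or orthogonal. They span $V$, so they form $r$ parallel classes. Within a class, the coordinates $v_y$ are fixed multiples of one functional. These multiples are equal because $\mathbf 1\in V$. Hence $V\subseteq V_\pi$, and the dimensions agree.

**Proposition 3.** *For every column $x$,*
$$f_x(V)\le h(t_x)-\frac{\tau(t_x)^2}{58}\,z_x.$$

*Proof.* Write $t=t_x$ and $v=R\sqrt c\,u$, where $R\ge0$ and $\|u\|=1$. Let $w_y=\langle u,e_y\rangle^2$. By (5) and (6), the objective in (1) is at most
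$$G(R)=\log\bigl(1+R\sqrt{w_x}\,\Lambda(t)\bigr)-S(R),\qquad S(R)=\sum_y\frac{\ell_y}{t_y}\varphi\bigl(R\sqrt{w_y}\,\Lambda(t_y)\bigr).$$
Proposition 2 and $\sum_y\ell_yw_y=1$ give
$$S(\rho(a))\ge\kappa(a)+\tau(a)^2\xi(u)/6 .$$
If $R\ge\sup\rho$, then $S(R)\ge\sup\kappa=1$. As $S$ is convex and $S(0)=0$, such $R$ satisfy $RG'(R)\le1-S(R)\le0$. By continuity, it therefore suffices to treat $R=\rho(a)$ with $a>0$.

The number $Y=\rho(a)\Lambda(t)$ lies between $a$ and $t$. Concavity of the logarithm gives
$$\log(1+\sqrt{w_x}\,Y)\le\log(1+Y)-(1-w_x)\tau(Y)/2 .$$
Setting $k(a)=\log(1+Y)-\kappa(a)$, we obtain
$$G(\rho(a))\le k(a)-\tau(\min\{a,t\})^2\,\zeta_x/6.\tag{8}$$
By (4), $dk=(\tau(Y)/\tau(a)-1)\,d\kappa(a)$. So $k$ is largest at $a=t$, where it equals $h(t)$. Since $\zeta_x\ge z_x/8$, this proves the claim for $a\ge t$.

For $a<t$, the bound $\operatorname{El}\Lambda\ge1/2$ gives $Y\ge\sqrt{at}$. Hence $\tau(Y)\ge\sqrt{\tau(a)\tau(t)}$. Using $d\kappa\ge d\tau/2$, we find
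$$h(t)-k(a)\ge\frac12\int_{\tau(a)}^{\tau(t)}\Bigl(\sqrt{\tau(t)/s}-1\Bigr)ds=\frac12\Bigl(\sqrt{\tau(t)}-\sqrt{\tau(a)}\Bigr)^2 .$$
Put $1-\epsilon=\sqrt{\tau(a)/\tau(t)}$. Since $\tau(t)\le1$ and $z_x\le1$, inequality (8) yields
$$h(t)-G(\rho(a))\ge\tau(t)^2z_x\Bigl[\frac{\epsilon^2}2+\frac{(1-\epsilon)^4}{48}\Bigr].$$
The bracket is at least $\epsilon^2/2+(1-4\epsilon)/48\ge5/288>1/58$. $\square$

**Theorem 1 (Gain over the mean field).** *If $\mathbf P$ has floor $\mu$, then $\Gamma_r(\mathbf P)\le C_r(\mu)$. Equality holds if and only if the columns split into $r$ blocks of mass $1/r$ such that each row of $\mathbf P-\mu qp^{\mathsf T}$ is supported in one block.*

*Proof.* By (5), $\sum_xp_xt_x=cr$. Proposition 3 and Jensen's inequality give $\sum_xp_xf_x(V)\le h(cr)$. The bound follows from Proposition 1, because $C_r(\mu)=\log\mu+(1-\mu)(1+h(cr))$.

In the case of equality, all defects vanish, so $V=V_\pi$ and $F(\pi)=h(cr)$. Strict concavity forces all blocks to have mass $1/r$. By (2), $v^i=cr\mathbf 1_B$ whenever $\mathbf E_{ix}>0$ and $x\in B$. Thus each row of $\mathbf E$ meets only one block. Conversely, under these conditions $\mathrm L_\pi(\mathbf P)$ has exactly these vectors $v^i$ and attains the bound. $\square$

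### 3.3 Rounding a Subspace to a Partition

When $V=V_\pi$, every block has total leverage $\ell(B)=1$. The next result is a robust converse whose constant does not depend on $r$ or $n$. Its greedy selection follows the filtering method used in facility location (Shmoys et al., 1997).

**Proposition 4.** *There is a partition $\pi_0$ into $r$ non-empty blocks such that*
$$\sum_{B\in\pi_0}(1-\ell(B))_+\le\sum_x\ell_xz_x .$$

*Proof.* We first show that unit vectors $u,u'$ at angle $\gamma$ satisfy
$$\min\{\sin^2\gamma,\cos^2\gamma\}\le\xi(u)+\xi(u').\tag{9}$$
We may assume that they span a plane. Let $(R_y,\vartheta_y)$ be the polar coordinates of the projection of $e_y$ onto it, with $u$ at angle $0$. By (6), the weights $\ell_yR_y^2$ sum to $2$, and $\sum_y\ell_yR_y^2\cos(2\vartheta_y-s)=0$ for every $s$. Using $R_y^4\le R_y^2$ and $8\cos^4\vartheta=3+4\cos2\vartheta+\cos4\vartheta$, we get
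$$2-\xi(u)-\xi(u')\le\sum_y\ell_yR_y^2\,\frac{6+\cos4\vartheta_y+\cos4(\vartheta_y-\gamma)}8\le\frac{3+|\cos2\gamma|}2 .$$
This is (9).

Let $u_x$ attain $\zeta_x$. Process the columns with $\zeta_x<1/8$ in order of increasing $\zeta_x$. If an earlier *leader* $j$ has $\langle u_x,u_j\rangle^2>1/2$, let $x$ *follow* one such leader. Otherwise $x$ becomes a leader and follows itself.

By (9), distinct leaders have $|\langle u_j,u_{j'}\rangle|<1/2$. Every unit vector $e$ therefore satisfies
$$\langle u_j,e\rangle^2+\langle u_{j'},e\rangle^2\le1+|\langle u_j,u_{j'}\rangle|<3/2 .$$
So the sets $S_j=\{y:\langle u_j,e_y\rangle^2\ge3/4\}$ are disjoint. Moreover, by (6),
$$\ell(S_j)\ge1-\sum_{y\notin S_j}\ell_y\langle u_j,e_y\rangle^2\ge1-4\xi(u_j)\ge1-4\zeta_j .$$

Suppose that $x$ follows $j$. The sine of the angle is a metric on lines, so (9) gives
$$1-\langle e_x,u_j\rangle^2\le2\bigl[1-\langle e_x,u_x\rangle^2+\xi(u_x)+\xi(u_j)\bigr]\le2(\zeta_x+\zeta_j)\le4\zeta_x .$$
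By (6), the numbers $D_j=\sum_{x\text{ follows }j}\ell_x(1-4\zeta_x)$ lie in $[0,1]$. Their sum is at most $r$.

Let $J$ consist of the first $r$ leaders, or of all leaders if there are fewer. These leaders have the largest values of $1-4\zeta_j$, so
$$\sum_{j\in J}(1-4\zeta_j)\ge\sum_jD_j(1-4\zeta_j)\ge\sum_{\zeta_x<1/8}\ell_x(1-4\zeta_x)^2\ge r-\sum_x\ell_xz_x .$$
Extend the sets $S_j$, $j\in J$, to a partition into $r$ possibly empty blocks. It satisfies the required inequality. Finally, fill each empty block with a column from a block having at least two columns. Since $\ell_y\le1$, this does not increase $\sum_B(1-\ell(B))_+$. $\square$

Next we even out the masses. An *exchange* splits the union of two blocks into two new blocks whose masses are strictly closer. It cannot decrease the sum of any concave function of the block masses. Repeated exchanges terminate, because $\sum_Bp(B)^2$ strictly decreases. We call a partition *stable* if it admits no exchange.

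**Proposition 5.** *Let $b$ be the smallest block mass of a stable partition into $r$ blocks. Every block with at least two columns has mass at most $2b$. Under (F), it has mass at most $\frac{61}{60}b$.*

*Proof.* Every $x\in B$ satisfies $p(B)\le b+p_x$, since otherwise moving $x$ to a lightest block is an exchange. Taking the lightest column of $B$ proves the first claim.

Assume (F). Put $\epsilon=p_{r+1}$, and call the columns $x>r$ *light*. A block containing a light column has mass at most $b+\epsilon$. Hence $121r\epsilon\le r(b+\epsilon)$, so $b\ge120\epsilon$.

Suppose that $B$ has at least two columns and none is light. Then some block $C$ contains only light columns. Assume that $d=p(B)-p(C)>\epsilon$, and choose $x\in B$. As a subset $C'$ grows from $\emptyset$ to $C$, the number $p_x-p(C')$ starts positive, falls in steps of at most $\epsilon$, and ends below $d$. So it takes a value in $(0,d)$. Swapping $x$ with that $C'$ is an exchange, a contradiction. Hence $p(B)\le p(C)+\epsilon\le b+2\epsilon\le\frac{61}{60}b$. $\square$

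### 3.4 Global Optimality of Legendre Rank Reduction

**Theorem 2 (Prescribed marginals).** *Let $\mathbf P$ have column marginal $p$ and floor $\mu$. Let $I^*=\max_\pi I_\mu(\pi)$, where $\pi$ ranges over partitions into $r$ blocks.*

1. *Under (F), $\Gamma_r(\mathbf P)\le I^*=\Gamma_r(\mathbf A_{p,\mu})$.*
2. *Under (F), the best approximations of $\mathbf A_{p,\mu}$ of rank at most $r$ are exactly the matrices $\mathrm L_\pi(\mathbf A_{p,\mu})$ with $I_\mu(\pi)=I^*$. The same holds for non-negative rank at most $r$.*
3. *For every $p$, $\Gamma_r(\mathbf P)\le I^*+0.06(1-\mu)$.*

*Proof.* Take $V$ from Proposition 1 and $\pi_0$ from Proposition 4. Apply exchanges to $\pi_0$ until it becomes a stable partition $\pi$, with smallest block mass $b$. Assuming (F), we will show that
$$\sum_xp_xf_x(V)\le F(\pi),\quad\text{with strict inequality if some }z_x>0.\tag{10}$$

*Flattening the objective.* Put $s_+=c/b$ and $s_-=\frac{60}{61}s_+$. Let $\tilde h$ equal $h$ on $[s_-,s_+]$, and continue it along the tangent lines outside this interval. Then $\tilde h$ is concave and $g=\tilde h-h\ge0$. The slopes of $\tilde h$ range over an interval of length $\Delta=\psi(s_-)-\psi(s_+)$. With $W(t)=t/(1+t)^2$, inequality (3) gives
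$$\Delta\le\frac{s_+-s_-}{(1+s_-)(1+s_+)}\le\frac1{60}\min\{W(s_-),W(s_+)\}.\tag{11}$$

Call $x$ *heavy* if $p_x>\frac{61}{60}b$. Put $g_x=g(c/p_x)$ for heavy $x$, and $g_x=0$ otherwise. By Proposition 5, each block of $\pi$ is a heavy singleton or has $c/p(B)\in[s_-,s_+]$. Therefore
$$\sum_{B\in\pi}p(B)\,\tilde h\Bigl(\frac c{p(B)}\Bigr)=F(\pi)+\sum_xp_xg_x.\tag{12}$$

*Each column pays for its defect.* Write $t=t_x$ and $z=z_x$. We claim that
$$\frac{tW(t)}{58}\,z+g(t)-g_x\ge\Delta\,t\,z,\quad\text{with strict inequality if }z>0.\tag{13}$$
A heavy column has $t\le c/p_x<s_-$, so the following cases are exhaustive.

(a) Let $t\in[s_-,s_+]$. Since $W$ is unimodal, $W(t)\ge\min\{W(s_-),W(s_+)\}$. So (13) follows from (11).

(b) Let $t=s_+/\gamma$ with $0<\gamma<1$. Then $W(t)\ge\gamma W(s_+)$. By (3),
$$\frac{g(t)}t\ge\frac{\tau(s_+)^2}{3t}\int_{s_+}^t\frac{t-s}{s^2}\,ds=\frac{W(s_+)}3(1-\gamma+\gamma\log\gamma)\ge\frac{W(s_+)}6(1-\gamma)^2 .$$
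Now (13) follows from $z\le1$, (11), and
$$\frac\gamma{58}+\frac{(1-\gamma)^2}6\ge\frac1{58}-\frac3{2\cdot58^2}>\frac1{60}.\tag{14}$$

(c) Let $t=\gamma s_-$ with $0<\gamma<1$, and let $x$ not be heavy. Then $W(t)\ge\gamma W(s_-)$. By (3),
$$-g'(s)\ge\frac{s_--s}{3(1+s_-)^2}\qquad(0<s\le s_-).\tag{15}$$
Integrating gives $g(t)/t\ge W(s_-)(1-\gamma)^2/6$, and (14) applies again.

(d) Let $x$ be heavy, and put $\gamma=t/s_-$ and $t'=c/p_x$. By (5) and (7), $t'-t=(1-\ell_x)t'\ge tz/8$. Integrating (15) from $t$ to $t'$ gives
$$g(t)-g_x\ge\frac{(t'-t)(s_--t)}{6(1+s_-)^2}\ge tz\,W(s_-)\,\frac{1-\gamma}{48}.$$
Since $W(t)\ge\gamma W(s_-)$ and $\gamma/58+(1-\gamma)/48>1/60$, we obtain (13).

*Summation.* Combine Proposition 3 with (13), using $\tau(t)^2=tW(t)$ and $p_xt_x=c\ell_x$. This yields
$$\sum_xp_xf_x(V)\le\sum_xp_x\tilde h(t_x)-\sum_xp_xg_x-c\Delta\sum_x\ell_xz_x,\tag{16}$$
strictly if some $z_x>0$. For $B\in\pi_0$, Jensen's inequality and the range of slopes of $\tilde h$ give
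$$\begin{aligned}\sum_{x\in B}p_x\tilde h(t_x)&\le p(B)\,\tilde h\Bigl(\frac{c\,\ell(B)}{p(B)}\Bigr)\\&\le p(B)\,\tilde h\Bigl(\frac c{p(B)}\Bigr)+c\,\psi(s_-)(\ell(B)-1)+c\Delta(1-\ell(B))_+ .\end{aligned}$$
Sum over $B\in\pi_0$. The terms $\ell(B)-1$ sum to zero. By Proposition 4, the last terms sum to at most $c\Delta\sum_x\ell_xz_x$, which is subtracted in (16). The function $m\mapsto m\tilde h(c/m)$ is concave, so its sum over the blocks does not decrease from $\pi_0$ to $\pi$. Equation (12) now proves (10).

*Parts 1 and 2.* Proposition 1 and (10) give $\Gamma_r(\mathbf P)\le I^*$. A best Legendre rank reduction of $\mathbf A_{p,\mu}$ attains $I^*$, which proves part 1.

Now build $V$ from any best approximation $\mathbf Q$ of $\mathbf A_{p,\mu}$. Equality must hold in (10). So all defects vanish, and $V=V_\sigma$ for a partition $\sigma$. Equality also holds in Proposition 1, where $\mathbf E=\operatorname{diag}(p)$. Hence each $v^x$ is the unique maximizer in (1), and $\mathbf Q=\mathrm L_\sigma(\mathbf A_{p,\mu})$. This matrix has non-negative rank at most $r$, so both rank constraints have the same minimizers.

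*Part 3.* Let $\lambda$ be the affine function that agrees with $h$ at $c/(2b)$ and $c/b$. Outside this interval, $h\le\lambda$. By (3), $h-\log$ is convex. So inside the interval, $h-\lambda$ is at most the gap between the logarithm and its chord. That gap is at most $\log2-1-\log\log2<0.06$.

By Proposition 5, a block of mass above $2b$ is a singleton $\{x\}$. Since $h-\lambda$ increases on $(0,c/(2b)]$, it satisfies $(h-\lambda)(t_x)\le(h-\lambda)(c/p_x)$. Every other block has $(h-\lambda)(c/p(B))\ge0$. Finally,
$$\sum_xp_x\lambda(t_x)=\lambda(cr)=\sum_{B\in\pi}p(B)\lambda\bigl(c/p(B)\bigr).$$
Hence $\sum_xp_xh(t_x)\le F(\pi)+0.06$, and Propositions 1 and 3 finish the proof. $\square$

## 4 Connection between Rank Reduction and the 100 Swiss Francs Problem

Zhu et al. (2011) consider the $n\times n$ table with diagonal entries $s$ and off-diagonal entries $t$. For $s>t$, it is proportional to $\mathbf A_{p,\mu}$ with uniform $p$. Section 3 then shows that balanced blocks are optimal whenever $r$ divides $n$ or $n\ge122r$.

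For $s<t$, their Conjecture 13 predicts a rank-two optimum that changes only four entries of the mean field. We prove it for all $n$. Below, $\mathbf J$ is the all-ones matrix and $\delta_i$ is the $i$-th standard basis vector.

**Theorem 3.** *Let $n\ge2$, $0<s<t$, and $\epsilon=(t-s)/(t+s)$. The best approximations of rank at most two to the normalized table are exactly*
$$n^{-2}\bigl(\mathbf J-\epsilon(\delta_i-\delta_j)(\delta_i-\delta_j)^{\mathsf T}\bigr),\qquad i\ne j.$$

*Proof.* Scale the table to have diagonal entries $1-\epsilon$ and other entries $1+\epsilon$. As in Proposition 1, an optimum $\mathbf Q$ is positive and has uniform marginals. Hence $n^2\mathbf Q=\mathbf J+\mathbf N$, where $\mathbf N$ has rank at most one and zero row sums. Let its rows be multiples of a unit vector $u$, and put $d_x=u_x^2$.

With $a=-\mathbf N_{xx}$, row $x$ contributes the following log-likelihood gain over the mean field:
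$$G_x=2\epsilon a-(1-\epsilon)\varphi(-a)-(1+\epsilon)\sum_{y\ne x}\varphi(\mathbf N_{xy}).$$
The stated matrices have total gain $2K$, where
$$K=(1-\epsilon)\log(1-\epsilon)+(1+\epsilon)\log(1+\epsilon)>\epsilon^2 .$$

If $a\le0$, then $G_x\le0$. So assume $a>0$, and write $d=d_x>0$. We use two inequalities:
$$\sum_y\varphi(v_y)\ge\varphi(\|v\|_2),\qquad M\varphi(v)\ge\nu v-M\varphi(-\nu/M)\quad(M>0,\ \nu<M).\tag{17}$$
The first holds because $\psi$ decreases. The second is Fenchel's inequality.

*A bound for every row.* Put $\sigma=\sqrt{d(1-d)}$. The off-diagonal part of the row has norm $a\sigma/d$. Apply (17) with $\nu=2\epsilon\sigma$ to that part, and with $\nu=-2\epsilon d$ to the diagonal entry. The terms linear in $a$ cancel, leaving
$$G_x\le(1-\epsilon)\varphi\Bigl(\frac{2\epsilon d}{1-\epsilon}\Bigr)+(1+\epsilon)\varphi\Bigl(\frac{-2\epsilon\sigma}{1+\epsilon}\Bigr)=:2\epsilon^2d+H(d).$$
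We have $H(0)=0$, $H(1/2)=K-\epsilon^2$, and
$$H'(d)=\frac{2\epsilon^3(1-2d)\bigl[2d-(1-\epsilon)(1-2\sigma)\bigr]}{(1+\epsilon-2\epsilon\sigma)(1-\epsilon+2\epsilon d)}.$$
The square bracket increases on $[0,1/2]$ and is positive on $[1/2,1]$. So $H$ first decreases, then increases until $1/2$, and then decreases. Therefore
$$G_x\le2\epsilon^2d_x+K-\epsilon^2,\tag{18}$$
with equality only if $d_x=1/2$.

*A better bound for all but two rows.* Suppose that $k=u_y/u_x\ge1$ for some $y\ne x$. Then $\mathbf N_{xy}=-ka$. Let the remaining off-diagonal entries have norm $ma$, so that $d=1/(1+k^2+m^2)$. Since $\varphi(-v)\ge v^2/2$ for $0\le v<1$,
$$(1-\epsilon)\varphi(-a)+(1+\epsilon)\varphi(-ka)\ge(1+k^2)a^2/2 .$$
Apply (17) to the remaining entries with $\nu=2\epsilon md\le\epsilon$. Here
$$(1+\epsilon)\varphi\Bigl(\frac{-\nu}{1+\epsilon}\Bigr)=\int_0^\nu\frac{v\,dv}{1+\epsilon-v}\le\frac{\nu^2}2 .$$
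Maximizing over $a$ then gives
$$G_x\le(2\epsilon-\nu m)a-\frac{(1+k^2)a^2}2+\frac{\nu^2}2\le2\epsilon^2d_x .$$

Thus $G_x\le2\epsilon^2d_x$ except possibly at the largest positive entry and the most negative entry of $u$. Using (18) for those two rows, we obtain $\sum_xG_x\le2K$.

Equality forces $u=(\delta_i-\delta_j)/\sqrt2$ for some $i\ne j$. For this $u$, each $G_x$ is strictly concave in the multiplier of row $x$. Hence the stated matrix is the only maximizer. $\square$

For $n\ge3$, these optima have three pairwise non-proportional columns, so none is a Legendre rank-two reduction. The positive sign of the diagonal term in Theorem 2 is therefore necessary.

## 5 Conclusion

We have determined how much rank $r$ can gain over the mean field of a positive matrix with a given floor. With prescribed marginals satisfying (F), the extremal input is rank-one-plus-diagonal, and all its best rank-$r$ approximations consist of $r$ mean fields. On this input, neither overlapping components nor factors with negative entries improve on a hard partition of the columns.

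We have not removed condition (F), and its constant is not optimized. Without it, Theorem 1 gives exact optimality when blocks of equal mass exist, and Theorem 2 gives optimality within $0.06(1-\mu)$ in all cases. We conjecture that parts 1 and 2 of Theorem 2 hold for every marginal.
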